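# LoSEq: Local Search in Stationary Diffusions with Hidden Variables and Unknown Noise for Efficient Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

When each unit can be measured only once, a causal system is often modeled by the stationary law of a diffusion. Learning its graph is hard, because this law has no conditional independences beyond those implied by marginal ones. We propose *local search at equilibrium*, LoSEq, a top-down method for acyclic systems of in-degree at most $q$. If the roots are generically nonlinear, LoSEq needs polynomially many population-level tests, each using marginals of at most $(q+1)^2$ variables. The other mechanisms may be linear or nonlinear, the noise levels are unknown, and any number of variables may be hidden. Apart from small components, LoSEq finds exactly the variables with no hidden ancestor, together with their parents and mechanisms. Causal sufficiency is therefore testable from one steady state. For fully observed linear models with known noise, we give a consistent polynomial-time algorithm for the equivalence class.

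## 1 Introduction

Many measurements destroy the unit they measure, so the data are snapshots of a process that is never seen evolving. *Stationary diffusions* model such data by the equilibrium of a stochastic differential equation (Fitch, 2019; Varando and Hansen, 2020; Lorch et al., 2024). The causal graph records which variables enter each coordinate of the drift.

However, the usual tools of structure learning do not apply. Conditioning on the present value of a mediator does not block its past, so conditional independence reveals only which pairs share an ancestor (Boege et al., 2025). For linear drifts, Améndola et al. (2025) show that much more is identifiable, but their algorithms take the graphs as input. For nonlinear drifts, Schwank and Drton (2026b) assume a known graph and ask whether this can be relaxed. To our knowledge, the following problem is open even for linear drifts:

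> Can the graph of a generic sparse acyclic diffusion be learned efficiently from its stationary law?

We answer it with the idea behind LoSAM (Hiremath, Ghosal and Gan, 2025), a method for additive noise models. LoSAM locates roots using marginal independence and regressions of bounded size. It then uses the sorted variables to certify the next ones. This suits diffusions, because marginal independence and the autonomy of ancestral sets both survive at equilibrium.

| Work | Drift | Graph | Hidden variables | Guarantee |
|---|---|---|---|---|
| Dettling et al. (2024) | Linear | Learned | No | Recovery under irrepresentability |
| Améndola et al. (2025) | Linear | Given | No | Decides equivalence |
| Vicente and Salehkaleybar (2026) | Linear | Given | Yes | Parameter identifiability |
| Schwank and Drton (2026a) | Nonparametric | Given | No | Drift recovery |
| **Algorithm 1** | Mixed, nonlinear roots | Learned | Yes | Polynomially many local tests |
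| **Algorithm 2** | Linear | Learned | No | Consistent, polynomial time |

*Table 1: Results for Brownian noise and one observational steady state.*

**Contributions.**

- **Local Certificates:** We give a test on a few variables that certifies their order, their mechanisms, and the absence of omitted parents (Theorem 3.5).
- **Discovery with Hidden Variables:** We assemble these tests into a top-down search, determine its output exactly (Theorem 4.3), and bound its cost (Theorem 4.4). This yields a test of causal sufficiency (Corollary 4.5).
- **Linear Mechanisms:** We learn acyclic Lyapunov models up to equivalence in polynomial time for fixed in-degree, with no irrepresentability condition (Theorem 5.4).

### 1.1 Related Works

Linear stationary diffusions are called *Lyapunov models*. Dettling et al. (2023) identify their drift when a simple graph and the noise are given. The lasso recovers the graph under a restrictive irrepresentability condition (Dettling et al., 2024). Other results draw on non-Gaussian noise (Recke and Hansen, 2026) or interventions (Salehkaleybar, 2026).

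Nonlinear methods fit the moment conditions implied by stationarity (Hansen and Scheinkman, 1995; Lorch et al., 2024). The nearest work to ours is Schwank and Drton (2026a), who recover a nonparametric drift along a known acyclic graph. Our Lemma 3.3 is a local form of such a recovery. The new step is a test of whether the proposed order is right.

From LoSAM we take v-patterns, valid leaf candidates, and the use of nonlinearity to expose an omitted ancestor. Nested neighborhoods in marginal dependence graphs were studied earlier by Textor et al. (2015). Our proofs use the standard tools of linear response and Hermite expansion.

## 2 Problem Setup

Let $G$ be a DAG on $V$ with in-degree at most $q\ge1$. Write $\mathrm{Pa}(j)$ and $\mathrm{Ch}(j)$ for parents and children, and $\mathrm{Fa}(j)=\mathrm{Pa}(j)\cup\{j\}$. The ancestors $\mathrm{An}(j)$ and descendants $\mathrm{De}(j)$ include $j$. A set is *ancestral* if it contains all its ancestors. Let $R(j)$ be the set of roots in $\mathrm{An}(j)$.

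**Definition 2.1 (Stationary Diffusion).** The system is
$$dX_j=b_j(X)\,dt+\sqrt{2D_j}\,dW_j,\qquad b(x)=Mx+g(x),$$
with independent Brownian motions and $D_j>0$. Here $M_{jj}=-\lambda_j<0$, and $M_{jl}=0$ unless $l\in\mathrm{Fa}(j)$. Each $g_j$ lies in a linear space $\mathcal F_j$ of smooth functions of $x_{\mathrm{Fa}(j)}$ that are bounded with all their derivatives.

The choice $\mathcal F_j=\{0\}$ makes mechanism $j$ linear. There is a unique stationary density $p$. For all $\varphi\in C_c^\infty$,
$$\sum_j\mathbb E[b_j\partial_j\varphi+D_j\partial_j^2\varphi]=0.\tag{1}$$
Multiplying $(b,D)$ by a positive constant on a component of $G$ leaves $p$ unchanged. We call this constant a *time scale*.

The learner knows $q$ and the marginal $p_O$ on an observed set $O\subseteq V$ of size $d$. It does not know $V$, $D$ or the $\mathcal F_j$.

**Assumptions.** Theorem 3.5 and Section 4 assume *nonlinear roots*. For each root $r$, the space $\mathcal F_v$ contains all $C_c^\infty$ functions of $x_r$, either for $v=r$ or for every child $v$ of $r$.

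Genericity takes the place of faithfulness. A statement holds *generically* if there is a finite-dimensional $\mathcal F^0\subseteq\prod_j\mathcal F_j$ with the following property. For each finite-dimensional $\mathcal F^1$ between $\mathcal F^0$ and $\prod_j\mathcal F_j$, the statement holds outside a closed null set of parameters $\theta=(M,D,g)$ with $g\in\mathcal F^1$. Thus any model satisfies it after an arbitrarily small random perturbation in finitely many directions.

**Outline.** Section 3 develops the local test and Section 4 builds the search. Section 5 treats purely linear systems.

## 3 Root Finding

We begin with what pairs of variables reveal.

**Definition 3.1 (Dependence Graph).** Write $i\sim j$ if $i$ and $j$ have a common ancestor, and let $N[i]=\{j:j\sim i\}$. A set is *linked* if it induces a connected subgraph of $\sim$. Vertex $i$ induces a *v-pattern* if $N[i]$ contains $j,k$ with $j\not\sim k$.

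**Lemma 3.2 (Root Classes).** Generically, $X_i$ and $X_j$ are dependent iff $i\sim j$. Moreover, $N[i]\subseteq N[j]$ iff $R(i)\subseteq R(j)$, and $i$ induces no v-pattern iff $|R(i)|=1$.

The last statement is LoSAM's v-pattern lemma (proof in Appendix B.1). It does not separate a root from the vertices descending from that root alone. LoSAM uses independent residuals for this purpose, and we need a substitute.

**Drift Regression.** Let $B$ be a set of vertices with known mechanisms, and let $\tau=(u_1,\dots,u_t)$ list some other vertices. Put $A_i=B\cup\{u_1,\dots,u_i\}$ and $A=A_t$. Call $\kappa\in\mathbb R^A$ *admissible* if it is constant on every linked subset of $B$. Set
$$(b'_j,D'_j)=\kappa_j(b_j,D_j)\quad(j\in B),\qquad D'_j=\kappa_j\quad(j\in\tau).$$
So $\kappa$ collects the unknown time scales and noise levels. The parents of $B$ need not lie in $A$.

**Lemma 3.3 (Drift Regression).** For admissible $\kappa$, there are unique functions $b'_{u_i}(x_{A_i})\in L^1(p)$ such that, for every $i$,
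$$\sum_{j\in A_i}\mathbb E[b'_j\partial_j\varphi+D'_j\partial_j^2\varphi]=0\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^{A_i}).\tag{2}$$
They are linear in $\kappa$. With $u=u_i$, they are given by
$$b'_u=\frac1{p_{A_i}}\int_{-\infty}^{x_u}F,\qquad F=\sum_{j\in A_i}D'_j\partial_j^2p_{A_i}-\sum_{j\in A_{i-1}}\partial_j\!\int b'_j\,p\,dx_{V\setminus A_i}.\tag{3}$$

By Lemma 3.3 (proof in Appendix B.2), every ordering fits the stationarity equation. Evidence for an ordering must come from a fitted drift that omits a variable.

**Definition 3.4 (Local Test).** Suppose $A$ is linked, $u=u_t$ and $k\in A\setminus\{u\}$. Let $\mathcal K$ be the space of admissible $\kappa$ with $\partial_kb'_u\equiv0$. The test $(B,\tau,k)$ *passes* if $\mathcal K\ne\{0\}$. It is *valid* if $\mathrm{Pa}(u_i)\subseteq A_{i-1}$ for all $i$ and $k\notin\mathrm{Pa}(u)$.

Passing means that at most $|A|$ explicit functions are linearly dependent. Validity concerns the true graph, including its hidden vertices.

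**Theorem 3.5 (Local Certificate).** Generically, a test passes iff it is valid. In that case $\mathcal K$ is a line, and each of its elements gives $(b'_j,D'_j)=c\,(b_j,D_j)$ for all $j\in A$, with a common constant $c$.

In particular, if a test with $B=\emptyset$ passes, then $u_1$ is a root.

The proof (Appendix D.1) perturbs a Gaussian model by a small nonlinearity at each root. In suitable coordinates, the response is carried by a trajectory of the true linear flow. A drift that omits a variable can compensate only on a hyperplane, and the trajectory leaves that hyperplane. The fitted flow must therefore be tangent to the trajectory, which forces it to be the true flow.

## 4 Sort-Finding

We grow an ancestral set $S$, recording a mechanism $(\hat b_j,\hat D_j)$ for each member. These records stand in for $(b_j,D_j)$ in later tests. A test can then use a sorted vertex without including all its ancestors, which keeps the dimension bounded.

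> **Algorithm 1: LoSEq**
> 1. Test all pairs in $O$ for independence. Set $S=\emptyset$.
> 2. **While** a test $(B,\tau,k)$ passes with $B\subseteq S$, $\tau\subseteq O\setminus S$ and $|A|\le q^2+q+1$:
>    - Choose $\kappa\in\mathcal K$ with $\kappa_u>0$.
>    - For each component of the current graph that meets $B$, pick $j$ in the intersection and multiply the component's records by $\kappa_j$.
>    - For $j\in\tau$, record $(b'_j,D'_j)$. Draw $l\to j$ whenever $l\ne j$ and $b'_j$ depends on $x_l$.
>    - Add $\tau$ to $S$.
> 3. **Return** $S$, its graph and its records.

For example, take $1\to2\to3\to4$ with a hidden parent of $4$. The test $(\emptyset,(1,2,3),1)$ passes. The test $(\{2,3\},(4),2)$ fails, as does every other test involving $4$.

Call $C\subseteq O$ *certifiable* if it is ancestral, $G[C]$ is connected, $|C|\ge2$, and no vertex of $C$ is a child of all the others. Let $V^*$ be the union of all certifiable sets. The following propositions are proved in Appendix C.

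**Proposition 4.1 (Soundness).** Generically, at every iteration $S$ is an ancestral subset of $V^*$ and its graph is $G[S]$. The records are correct up to one time scale per component.

**Proposition 4.2 (Progress).** If $S$ is ancestral and $V^*\not\subseteq S$, some test allowed in step 2 is valid.

### 4.1 Theoretical Guarantees

Proofs of the following results are in Appendix D.2.

**Theorem 4.3 (LoSEq Correctness).** Given exact tests and drift regressions, Algorithm 1 generically returns $V^*$ and $G[V^*]$. It recovers all drifts and noise levels on $V^*$, up to one time scale per component.

Consider the subgraph on the observed vertices with no hidden ancestor. The set $V^*$ lies in this subgraph and contains each of its components with at least $q+2$ vertices. Some exception for small components is necessary: on a complete DAG, every ordering fits by Lemma 3.3.

**Theorem 4.4 (LoSEq Efficiency).** Algorithm 1 performs $O_q(d^{q^2+q+2})$ tests. Each uses the records and marginals of at most $(q+1)^2$ observed variables.

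**Corollary 4.5 (Causal Sufficiency).** Suppose every maximal linked subset of $O$ has at least $q+2$ vertices. Generically, Algorithm 1 returns $S=O$ iff no observed variable has a hidden ancestor.

The corollary detects even a hidden parent of a single variable. In a nonparametric structural causal model, such a parent can be absorbed into the noise.

## 5 Linear Mechanisms

Now let $g=0$ and $O=V$, with $D$ known as in Améndola et al. (2025). Rescale the coordinates so that $D=I$. Two DAGs are *equivalent* if they generate the same set of covariance matrices $\Sigma$.

For a sequence $\sigma$, Lemma 3.3 with $B=\emptyset$ and $D'=I$ gives a matrix $M^\sigma$, whose graph we call $G^\sigma$. Suppose $\sigma$ lists $S$. Put $\beta=\Sigma_{SS}^{-1}\Sigma_{Su}$ and $\mu=(1+|\beta|^2)/\operatorname{Var}(X_u\mid X_S)$. Appending $u$ adds the row
$$M^{\sigma u}_{uu}=-\mu,\qquad (M^{\sigma u}_{uS})^\top=\mu\beta-\Sigma_{SS}^{-1}M^\sigma\Sigma_{Su}.\tag{4}$$
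This formula and the next three lemmas are proved in Appendices B.3–B.5.

**Lemma 5.1 (Leaf Candidates).** Generically the following holds. Let $\sigma$ be any ordering of an ancestral set $S$, and let $u\notin S$ have a parent outside $S$. Then $M^{\sigma u}_{uk}\ne0$ for all $k\in S$ with $k\sim u$.

**Lemma 5.2 (Sparsest Ordering).** Generically, for every ordering $\sigma$ of an ancestral set $S$, the graph $G^\sigma$ has at least as many edges as $G[S]$. Equality implies that the two are equivalent.

**Revising Earlier Choices.** An edge that is reversible in $G[S]$ may become identifiable when more vertices arrive. Call $i\to j$ *super-covered* if:

1. $\mathrm{Pa}(j)=\mathrm{Pa}(i)\cup\{i\}$ and $\mathrm{Ch}(i)=\mathrm{Ch}(j)\cup\{j\}$;
2. every parent of $j$ is a parent of every child of $i$;
3. every other vertex is adjacent to both $i$ and $j$, or shares an ancestor with neither.

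Two DAGs are equivalent iff a sequence of reversals of super-covered edges connects them (Améndola et al., 2025, Theorem 3.7). A *run* is a component with at least two vertices in the graph of super-covered edges. A *class* is a maximal set of vertices with equal $N[\cdot]$. Order the classes by increasing $|N[\cdot]|$. By Lemma 3.2, every initial union of classes is ancestral.

**Lemma 5.3 (Few Revisions).** The DAGs equivalent to a given DAG are obtained by permuting labels within its runs. If $S$ is the union of the classes before a class $U$, at most $2q(q+1)$ vertices in runs of $G[S]$ are dependent on $U$.

> **Algorithm 2: Linear LoSEq**
> 1. Compute and order the classes. Let $\sigma$ be empty.
> 2. **For** each class $U$:
>    - Form a candidate for each permutation within the runs of $G^\sigma$ dependent on $U$ and each sequence of $\min(q+1,|U|)$ distinct vertices of $U$. Apply the permutation to $\sigma$ and append the sequence.
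>    - Extend each candidate while possible, appending any unsorted $u\in U$ whose row (4) has at most $q$ nonzero off-diagonal entries.
>    - Among candidates that exhaust $U$, keep as $\sigma$ one with the fewest edges.
> 3. **Return** $G^\sigma$.

**Theorem 5.4 (Linear Correctness and Runtime).** For almost every $M$, Algorithm 2 returns a DAG equivalent to $G$ in $O_q(d^{q+5})$ arithmetic operations. Given $n$ independent samples, use the sample covariance and treat entries of absolute value below $n^{-1/4}$ as zero in the zero tests. The output is then correct with probability tending to one.

The proof is in Appendix D.3.

**Discussion.** The nonlinear guarantees count exact population-level tests. We prove no sample-size bound for them and report no experiments. Algorithm 1 detects hidden ancestors but does not recover the mechanisms below them. Feedback loops are not covered, nor are linear systems with hidden variables or unknown noise.

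# APPENDIX

## A NOTATION AND REGULARITY

Let $L=\sum_j(b_j\partial_j+D_j\partial_j^2)$, with formal adjoint $L^*$. Let $\gamma$ be the density of $\mathcal N(0,\Sigma)$, where $M\Sigma+\Sigma M^\top+2D=0$. A smooth function is *moderate* if it and each of its derivatives obey a bound $Ce^{C|x|}$.

We use two results of Boege et al. (2025, Theorems 2.1 and 4.1).

- **(F1)** Sets of variables with disjoint ancestor sets are independent.
- **(F2)** Let $g=0$ and $D=I$. If a $\sim$-path inside $A$ joins $i$ to $j$, then $(\Sigma_{AA}^{-1})_{ij}\ne0$ for some $M$.

**Lemma A.1.**

1. The ratio $h=p/\gamma$ and its reciprocal are moderate. The bounds are uniform when $g$ is replaced by $\varepsilon g$ with $|\varepsilon|\le1$.
2. Let $g$ range over a finite-dimensional space and fix $\theta_0$, with Gaussian density $\gamma$. For every $m$, the map $\theta\mapsto p_\theta/\gamma$ is analytic near $\theta_0$ into the Gaussian Sobolev space $H^m(\gamma)$.

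*Proof.* (1) In stationarity, $X(0)=\xi+\int_0^\infty e^{Ms}g(X(-s))\,ds$ with $\xi\sim\gamma$. Hence $|X-\xi|\le a$ for a constant $a$. So $\mathbb P(|X-x|\le a+1)$ lies between the $\gamma$-masses of the balls of radii $1$ and $2a+1$ around $x$. Both are $\gamma(x)e^{O(1+|x|)}$.

Rescale $L^*p=0$ to a ball of radius $(1+|x|)^{-1}$ around $x$. The coefficients and their derivatives become uniformly bounded. Chaining Harnack's inequality through $O(1+|x|)$ such balls gives $h(x)=e^{O(1+|x|)}$. Interior Schauder estimates give $|\partial^\alpha p|\le C_\alpha(1+|x|)^{|\alpha|}p$. All constants depend only on $M$, $D$ and bounds on $g$ and its derivatives.

(2) The squared norm of $H^m(\gamma)$ is equivalent to $\sum_n(1+n)^m\|f_n\|^2$, where $f_n$ is the Hermite component of degree $n$. The operator
$$T_\theta f=\gamma^{-1}L_\theta^*(\gamma f)+\textstyle\int f\gamma$$
is bounded from $H^{m+2}$ to $H^m$ and affine in $\theta$.

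Drop $g$ from $\theta_0$. The resulting Ornstein–Uhlenbeck generator and its adjoint in $L^2(\gamma)$ preserve each Hermite space. On degree $n$, their quadratic form is $-\sum_jD_j\|\partial_jf\|^2\le-cn\|f\|^2$. So $T$ is an isomorphism in this case. Restoring $g$ adds a first-order term, which is compact. Thus $T_{\theta_0}$ is Fredholm of index zero.

Suppose $T_{\theta_0}f=0$ and put $w=\gamma f\in L^1$. Integration gives $\int w=0$, so $L^*w=0$ and $w$ is smooth. By Kato's inequality, $L^*|w|$ is a nonnegative measure. Testing against expanding cutoffs shows that its mass is zero. Hence $w^+$ and $w^-$ are solutions, and by Harnack each is zero or everywhere positive. Since $\int w=0$, we get $w=0$.

So $T_{\theta_0}$ is invertible. For $\theta$ near $\theta_0$, part (1) gives $p_\theta/\gamma\in H^{m+2}$. Therefore $p_\theta/\gamma=T_\theta^{-1}1$, which is analytic. ∎

It follows that $p$ and $b_jp$ are analytic in $\theta$ with values in each $W^{m,1}(\mathbb R^V)$. By Sobolev embedding, their marginals and partial integrals, with all derivatives, are analytic in $\theta$ at each point.

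## B LEMMA PROOFS

### B.1 Proof of Lemma 3.2

If $i\not\sim j$, apply (F1). Otherwise $\operatorname{Cov}(X_i,X_j)$ is analytic in $\theta$, and it is positive when $g=0$ and all edge weights are positive. So it is generically nonzero.

Next, $i\sim j$ iff $R(i)\cap R(j)\ne\emptyset$, and the roots in $N[i]$ are exactly $R(i)$. This proves the inclusion claim. Two roots in $R(i)$ form a v-pattern. If $R(i)=\{r\}$, all members of $N[i]$ share the ancestor $r$. ∎

### B.2 Proof of Lemma 3.3

The maximal linked subsets of $B$ have disjoint ancestor sets. Apply (1) to one of them, with the other coordinates of $B$ frozen, and use (F1). This gives (2) for $i=0$.

Assume (2) holds for $i-1$ with moderate drifts. Equation (2) for $i$ says $\partial_u(b'_up_{A_i})=F$. The equation for $i-1$ says $\int F\,dx_u=0$. Two solutions for $b'_up_{A_i}$ differ by a function constant in $x_u$, so at most one is integrable.

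Gaussian conditional expectations preserve moderate functions and lower bounds of the form $e^{-C(1+|x|)}$. Hence $f=F/\gamma_{A_i}$ and $\gamma_{A_i}/p_{A_i}$ are moderate. Use coordinates $(x_{A_{i-1}},t)$, where $t$ is the Gaussian regression residual of $x_u$, with variance $\varsigma^2$. Then
$$\frac1{\gamma_{A_i}}\int_{-\infty}^{x_u}F=\int_{-\infty}^0f(\cdot,t+s)\,e^{-(2ts+s^2)/2\varsigma^2}ds=-\int_0^\infty f(\cdot,t+s)\,e^{-(2ts+s^2)/2\varsigma^2}ds.$$
Use the first form for $t\le0$ and the second for $t\ge0$. This shows that $b'_u$ is moderate, hence integrable. Linearity in $\kappa$ follows from (3). ∎

We record four consequences.

- Equation (2) extends to polynomials by cutoffs.
- The moderate bounds are uniform along $\varepsilon g$ for bounded $\kappa$.
- Each $b'_u$ and its derivatives are pointwise analytic in $\theta$. This follows by induction from (3), since earlier fitted drifts do not depend on $x_u$.
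- If $g=0$, then $b'_u$ is linear. Indeed, inductively $f=a(t^2-\varsigma^2)+t\,\ell(x_{A_{i-1}})$ with $\ell$ linear, so $b'_u=-\varsigma^2(at+\ell)$.

### B.3 Proof of (4) and Lemma 5.1

Write the new drift as $\alpha^\top x_S-\mu t$, where $t=x_u-\beta^\top x_S$. Testing (2) with $x_ux_S$ gives $\Sigma_{SS}\alpha+M^\sigma\Sigma_{Su}=0$. Testing with $t^2$ gives $\mu\operatorname{Var}(t)=1+|\beta|^2$. This proves (4).

Let $a\notin S$ be a parent of $u$. By (F2), choose $M$ with $\beta_k\ne0$ and $M_{ua}\ne0$. Multiply the weights leaving $a$ by $c>0$ and divide those entering $a$ by $c$. For the other variables, this amounts to multiplying the noise of $a$ by $c$.

Since $S$ is ancestral, $\Sigma_{SS}$, $\Sigma_{Su}$, $\beta$ and $M^\sigma$ do not change. But $\Sigma_{uu}$ is a constant plus $2c^2\int_0^\infty(e^{Ms})_{ua}^2ds$, which increases strictly with $c$. By (4), the rational function $M^{\sigma u}_{uk}$ is nonconstant, hence generically nonzero. ∎

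### B.4 Proof of Lemma 5.2

Let $H$ be the generic value of $G^\sigma$. The model of $G[S]$ is contained in that of $H$. The map $M_{SS}\mapsto M^\sigma$ is continuous. It is injective, because $M^\sigma$ determines $\Sigma_{SS}$, and (4) in a topological order recovers $M_{SS}$.

By invariance of domain, $H$ has at least as many edges as $G[S]$. If the counts agree, the image is open among drift matrices on $H$. On this open set, regression in a topological order of $G[S]$ gives zeros outside $G[S]$. These entries are rational, so they vanish for all drifts on $H$. This gives the reverse inclusion of models. ∎

### B.5 Proof of Lemma 5.3

By condition 1, reversing a super-covered edge exchanges the labels of its endpoints. Transpositions along a connected graph generate its symmetric group, which proves the first claim. Condition 1 also shows that each run lies in one class.

Let $u$ be topologically first in $U$, so that $\mathrm{Pa}(u)\subseteq S$. If a run vertex $i$ satisfies $i\sim u$, then $i\sim w$ for some parent $w$ of $u$. By condition 3, either $i\in\mathrm{Fa}(w)$ or $i$ is a child of $w$. Run vertices that are children of $w$ are pairwise adjacent, again by condition 3. A clique has at most $q+1$ vertices. Each parent $w$ therefore accounts for at most $2(q+1)$ run vertices. ∎

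## C PROPOSITION PROOFS

### C.1 Proof of Proposition 4.1

We use induction. A linked subset of $B$ lies in one component of $G[S]$. So using the records in place of the true mechanisms only rescales $\kappa$, and Theorem 3.5 applies.

A passing test is valid, so $S\cup\tau$ is ancestral. The update gives one positive time scale to $\tau$ and to all components meeting $B$. These include all components containing a parent of $\tau$. The edges are correct, because generically $M_{jl}\ne0$ on every edge and $g_j$ is bounded.

Finally, $\mathrm{An}(A)\subseteq S\cup\tau$ is observed, ancestral and connected. It contains no child of $u$, so only $u$ could be a child of all its other vertices. But $k\notin\mathrm{Pa}(u)$. Hence $\mathrm{An}(A)$ is certifiable. ∎

### C.2 Proof of Proposition 4.2

Take a certifiable $C\not\subseteq S$. Children of unsorted vertices are unsorted. In each case below, let $B=A\cap S$ and let $\tau$ list $A\setminus S$ topologically with $u$ last.

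*Case 1: $\mathrm{Fa}(u)$ is not ancestral for some $u\in C\setminus S$.* Take the topologically first such $u$. Let $A$ consist of $u$, its parents and its grandparents. Let $k$ be a grandparent that is not a parent. Every unsorted member of $A\setminus\{u\}$ lies in $\mathrm{Fa}(w)$ for an unsorted parent $w$ of $u$. That set is ancestral and contained in $A$. So the test is valid, $A$ is linked, and $|A|\le q^2+q+1$.

*Case 2: $\mathrm{Fa}(u)$ is ancestral for all $u\in C\setminus S$.* Choose an unsorted $u\in C$ with no child in $C$. Since $C$ is certifiable, $\mathrm{Fa}(u)\ne C$. By connectivity, some $k\in C\setminus\mathrm{Fa}(u)$ has a parent in $\mathrm{Fa}(u)$. Put $A=\mathrm{Fa}(u)\cup\mathrm{Fa}(k)$. The set $\mathrm{Fa}(k)$ is either sorted or ancestral. So the test is valid, $A$ is linked, and $|A|\le2q+1\le q^2+q+1$. ∎

## D THEOREM PROOFS

### D.1 Proof of Theorem 3.5

Fix a test. Rescale $\kappa$ so that $D'_j=\kappa_jD_j$ for all $j\in A$. If the test is valid, uniqueness in Lemma 3.3 shows that $\kappa=\mathbf 1$ gives $b'=b$ and lies in $\mathcal K$.

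The space $\mathcal K$ is the common kernel of the functionals $\kappa\mapsto\partial_kb'_u(x)$. Their minors are analytic on a connected parameter set. It therefore suffices to find one parameter with $\dim\mathcal K\le1$ if the test is valid, and with $\mathcal K=\{0\}$ otherwise. We then let $\mathcal F^0$ be spanned by the nonlinearities used for the finitely many tests.

**Step 1: A Gaussian base point.** Choose $(M,D)$ with positive edge weights such that:

- (a) the sums $\lambda_w+\lambda_{w'}$ are distinct over unordered pairs, with $w=w'$ allowed;
- (b) the right and left eigenvectors $\rho_w,\ell_w$ for $-\lambda_w$, normalized by $\rho_w(w)=\ell_w(w)=1$, have supports $\mathrm{De}(w)$ and $\mathrm{An}(w)$;
- (c) the matrix $\Omega=\Sigma_{AA}^{-1}$ has no zero entry.

Each requirement excludes the zeros of finitely many nonzero rational functions. For (b), the relevant entries are positive when $\lambda_w$ is the smallest rate. For (c), use (F2).

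For each root $r\in\mathrm{An}(A)$, choose $v=v(r)\in\mathrm{An}(A)$, equal to $r$ or a child of $r$, such that $\mathcal F_v$ contains the $C_c^\infty$ functions of $x_r$. This is possible because $A$ is linked and $|A|\ge2$, so $r$ has a proper descendant in $A$. Put
$$A^r=A\cap\mathrm{De}(r),\qquad Y_s=e^{Ms}\Sigma e_r,\qquad Z_s=e^{Ms}e_v.$$
Let $y_s,z_s$ be the restrictions to $A$. For $s\geq 0$, $Y_s$ is positive on $\mathrm{De}(r)$ and zero elsewhere. For $s>0$, $Z_s$ is positive on $\mathrm{De}(v)$ and zero elsewhere.

The Lyapunov equation gives $\Sigma e_r=2D_r(\lambda_rI-M)^{-1}e_r$. Hence
$$Y_s=\sum_{w\in\mathrm{De}(r)}\frac{2D_r\ell_w(r)}{\lambda_r+\lambda_w}e^{-\lambda_ws}\rho_w,\qquad Z_s=\sum_{w\in\mathrm{De}(r)}\ell_w(v)e^{-\lambda_ws}\rho_w.\tag{5}$$

At $g=0$, write $b'=M'x$, where $M'\in\mathbb R^{A\times V}$ is linear in $\kappa$. Let $M_A$ denote the rows of $M$ indexed by $A$. For smooth $\psi$ on $\mathbb R^A$, define
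$$\Lambda_r(\kappa,\psi)=\int_0^\infty\!\Big(\nabla^2\psi(y_s)[z_s,M'Y_s]+\nabla\psi(y_s)\cdot M'Z_s\Big)ds+\mathbb 1_{v\in B}\,\kappa_v\,\partial_v\psi(y_0).$$
Finally, put $\Pi(y)=(\Omega y)_k(\Omega y)_u$.

**Step 2: The first-order condition.** Take $g=\sum_r\eta_r(x_r)e_{v(r)}$ with $\eta_r\in C_c^\infty$. Let $\mathbb E_\varepsilon$ denote expectation under $(M,D,\varepsilon g)$. Suppose $\kappa^\varepsilon\in\mathcal K$ at these parameters, and $\kappa^\varepsilon\to\kappa$ along a sequence $\varepsilon\to0$. We claim that every homogeneous polynomial $\psi$ of degree $n$ divisible by $\Pi^2$ satisfies
$$\sum_r\mathbb E_0[\eta_r^{(n-1)}(X_r)]\,\Lambda_r(\kappa,\psi)=0.\tag{6}$$

For a polynomial $f$, define $\hat f(Y)=\mathbb E_0f(Y+X)$. This transform is a bijection on polynomials and commutes with derivatives. It satisfies
$$\mathbb E_0[e^{t\cdot X}f]=\mathbb E_0[e^{t\cdot X}]\,\hat f(\Sigma t),\qquad\widehat{x_lf}=Y_l\hat f+(\Sigma\nabla\hat f)_l.\tag{7}$$
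If $\hat f$ is homogeneous of degree $n-1$, Fourier inversion in the first identity gives
$$\mathbb E_0[\eta(X_r)f]=\mathbb E_0[\eta^{(n-1)}(X_r)]\,\hat f(\Sigma e_r).\tag{8}$$

Choose $\varphi(x_A)$ with $\hat\varphi=\psi$. For $l\in\{k,u\}$, the gradient of $\psi$ vanishes on $\{\Sigma_{AA}t:t_l=0\}$. By (7), $\mathbb E_0[\partial_j\varphi\mid X_{A\setminus l}]=0$ for every $j$. Each fitted drift $b'_j$ with $j\in\tau$ omits $x_u$ or $x_k$. Its term in (2) therefore has zero $\mathbb E_0$-mean.

Let $L'_\varepsilon$ be the operator in (2) on $A$, with weights $\kappa^\varepsilon$. Since $n\ge4$, the terms $\partial_j^2\varphi$ and $x_l\partial_j\varphi$ also have zero $\mathbb E_0$-mean. Hence
$$0=\mathbb E_\varepsilon[L'_\varepsilon\varphi]=\mathbb E_0[(h_\varepsilon-1)L'_\varepsilon\varphi]+\varepsilon\sum_{j\in B}\kappa^\varepsilon_j\,\mathbb E_0[g_j\partial_j\varphi].$$
By Lemma A.1, $(h_\varepsilon-1)/\varepsilon\to\dot h$ in $L^2(\gamma)$. By Appendix B.2 and dominated convergence, $L'_\varepsilon\varphi\to f:=L'_0\varphi$ in $L^2(\gamma)$. Thus
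$$\mathbb E_0[\dot hf]+\sum_{j\in B}\kappa_j\,\mathbb E_0[g_j\partial_j\varphi]=0.\tag{9}$$

At $\varepsilon=0$, equation (2) for quadratics says that $(M'\Sigma)_{AA}+D'$ is antisymmetric. So (7) gives $\hat f(Y)=M'Y\cdot\nabla\psi(Y_A)$. In the same way, $\widehat{L_0\Phi}=MY\cdot\nabla\hat\Phi$ for every polynomial $\Phi$.

Define $\Phi$ by $\hat\Phi(Y)=\int_0^\infty\hat f(e^{Ms}Y)\,ds$. Then $L_0\Phi=-f$. Differentiating $\mathbb E_\varepsilon[L_\varepsilon\Phi]=0$ at zero gives $\mathbb E_0[\dot hf]=\mathbb E_0[g\cdot\nabla\Phi]$. Substitute this into (9) and apply (8). The integral in $\Lambda_r$ equals $\partial_v\hat\Phi(\Sigma e_r)$, so we obtain (6).

**Step 3: Separating the roots.** Treat the roots one at a time. For root $r$, choose an even $n_r\ge2$ larger than every degree selected so far. The conditions
$$\Lambda_r(\kappa,\psi)=0\quad\text{for all polynomials }\psi\text{ divisible by }\Pi^{n_r}\tag{10}$$
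define a subspace of a finite-dimensional space. Select finitely many homogeneous $\psi$ that already define it. Different roots receive disjoint sets of degrees.

The functionals $\eta\mapsto\mathbb E_0[\eta^{(n-1)}(X_r)]$ are nonzero multiples of distinct Hermite coefficients. They are therefore linearly independent on $C_c^\infty$. Choose $\eta_r$ so that they equal one at the degrees selected for $r$ and zero at the other selected degrees. With this $g$, every limit $\kappa$ in Step 2 satisfies (10) for every $r$.

Steps 4–6 show that (10) forces $M'=cM_A$ for some $c$.

**Step 4: Roots with $|A^r|\ge2$.** We first record a fact.

*(P) Let $P:\mathbb R^{\mathrm{De}(r)}\to\mathbb R^A$ be linear. If $PY_s\wedge M_AY_s=0$ on an interval, then $P$ is a multiple of $M_A$ on $\mathbb R^{\mathrm{De}(r)}$.*

Indeed, by (5), (a) and (b), the quadratic map $Y\mapsto PY\wedge M_AY$ has zero coefficients in the basis $(\rho_w)$. So $PY=c(Y)M_AY$ whenever $M_AY\ne0$. The rank of $M_A$ on $\mathbb R^{\mathrm{De}(r)}$ is at least $|A^r|\ge2$. Comparing $Y$, $Y'$ and $Y+Y'$ with $M_AY$ and $M_AY'$ independent shows that $c$ is constant. This proves (P).

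Note that $\dot y_s=M_AY_s$. We claim $z_s\wedge\dot y_s\not\equiv0$. By (5), $Z_s=TY_s$, where
$$T\rho_w=t_w\rho_w,\qquad t_w=\frac{\ell_w(v)(\lambda_r+\lambda_w)}{2D_r\ell_w(r)}.$$
If the claim fails, (P) and (b) show that $t_w/\lambda_w$ is constant on $\mathrm{De}(r)\cap\mathrm{An}(A)$. For $v=r$, this contradicts the distinctness of the rates. For $v\ne r$, it contradicts $t_r=0\ne t_v$.

The vectors $y_s$ span $\mathbb R^{A^r}$. By (c) and analyticity in $s$, we also have $\Pi(y_s)\not\equiv0$.

Fix $j\in A^r$. The coordinate $y_s(j)$ is positive, tends to zero, and eventually has negative derivative. So there is an open interval $I$ of large times on which:

- $\Pi(y_s)\ne0$ and $z_s\wedge\dot y_s\ne0$;
- $y_s(j)$ has negative derivative and takes values attained at no other time.

Write this arc as a smooth graph $y(l)=a_l(y(j))$ for $l\ne j$.

The curve is bounded and the weights in $\Lambda_r$ decay exponentially. By polynomial approximation in $C^2$, (10) extends to all $\psi\in C_c^\infty(\{\Pi\ne0\})$. Take
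$$\psi=\chi\omega^2,\qquad\omega(y)=\sum_{l\ne j}\nu_l\big(y(l)-a_l(y(j))\big),$$
with $\nu$ arbitrary and $\chi$ supported near a point of the arc. On the curve, $\nabla\psi=0$ and $\nabla^2\psi=2\chi\nabla\omega\nabla\omega^\top$. Since $\chi$ is arbitrary,
$$(\nabla\omega\cdot z_s)(\nabla\omega\cdot M'Y_s)=0\qquad(s\in I).$$
As $\nu$ varies, $\nabla\omega$ ranges over $\dot y_s^\perp$. The first factor is a nonzero linear form on this space, so the second vanishes on it. Thus $M'Y_s\wedge M_AY_s=0$ on $I$. By (P), there is $c_r$ with
$$M'_{jl}=c_rM_{jl}\qquad\text{for all }j\in A,\ l\in\mathrm{De}(r).\tag{11}$$

**Step 5: A common constant.** By (11), $c_r=M'_{jj}/M_{jj}$ for $j\in A^r$. Since $A$ is linked, the sets $A^r$ of size at least two cover $A$ and have a connected overlap graph. So all $c_r$ equal one constant $c$.

For $j\in B$, row $j$ of $M'$ is $\kappa_j$ times row $j$ of $M$, so $\kappa_j=c$. For $j\in\tau$, the row is supported on $A$. Hence
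$$M'=c\,(M_A-\Delta),$$
where $\Delta\ge0$ keeps the entries $M_{jl}$ with $j\in\tau$ and $l\notin A$, and is zero elsewhere.

**Step 6: Omitted parents.** Suppose $c\ne0$ and $\Delta_{ja}>0$. Take a root $r\in\mathrm{An}(a)$. Since $M'_{ja}=0$, equation (11) excludes $|A^r|\ge2$. So $A^r=\{j\}$. It follows that $v\in\mathrm{An}(j)$ and $v\notin B$.

The vectors $y_s$, $z_s$, $\Delta Y_s$ and $\Delta Z_s$ are nonnegative multiples of $e_j$. The first three are nonzero for $s>0$. Take $\psi=\Pi^{n_r}$. By (c), $\psi(te_j)=\alpha t^{2n_r}$ with $\alpha>0$.

The contribution of $M_A$ to the integrand of $\Lambda_r$ is $\frac{d}{ds}\big(\nabla\psi(y_s)\cdot z_s\big)$. Therefore
$$\Lambda_r(\kappa,\psi)=-c\left[\nabla\psi(y_0)\cdot z_0+\int_0^\infty\!\Big(\nabla^2\psi(y_s)[z_s,\Delta Y_s]+\nabla\psi(y_s)\cdot\Delta Z_s\Big)ds\right].$$
The bracket is positive, which contradicts (10). So $c\Delta=0$ and $M'=cM_A$. Finally, $D'_j=-(M'\Sigma)_{jj}=cD_j$, which gives $\kappa=c\mathbf 1$.

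**Step 7: Conclusion.** Suppose $\dim\mathcal K\ge2$ along a sequence $\varepsilon\to0$. Choose unit vectors $\kappa^\varepsilon\in\mathcal K$ orthogonal to $\mathbf 1$. A subsequential limit is a unit vector that is both orthogonal and parallel to $\mathbf 1$, which is impossible. So $\dim\mathcal K\le1$ for small $\varepsilon\ne0$.

Suppose $\mathcal K\ne\{0\}$ along such a sequence. A limit of unit vectors then has $c\ne0$. The matrix $M_A=M'/c$ inherits the zeros of the fitted drifts, including $M'_{uk}=0$. All edge weights are positive, so the test is valid. Any small $\varepsilon\ne0$ therefore supplies the required parameter. ∎

### D.2 Proofs of Theorems 4.3 and 4.4 and Corollary 4.5

By Lemma 3.2, the pairwise tests determine which subsets of $O$ are linked. Proposition 4.1 gives $S\subseteq V^*$ with correct records. By Proposition 4.2 and Theorem 3.5, the loop continues until $S=V^*$. This proves Theorem 4.3.

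There are at most $d+1$ rounds, each with $O_q(d^{q^2+q+1})$ tests. Formula (3) uses marginals on $A$ and on $A\cup\mathrm{Pa}(j)$ for $j\in B$. These sets are observed and have size at most $(q+1)^2$. This proves Theorem 4.4.

If $S=O$, then $O$ is ancestral. Conversely, if $O$ is ancestral, its maximal linked subsets are the components of $G[O]$. Each has at least $q+2$ vertices and is therefore certifiable. This proves the corollary. ∎

### D.3 Proof of Theorem 5.4

We show by induction that $G^\sigma$ is equivalent to $G[S]$, where $S$ is the union of the processed classes. By Lemma 5.3, $G^\sigma$ is a relabeling of $G[S]$ within runs. For the next class $U$, one enumerated permutation undoes this relabeling on all runs dependent on $U$.

The other runs are independent of $U$, so their edges remain super-covered in $G[S\cup U]$. Relabeling those runs in $G[S\cup U]$ therefore gives an equivalent graph $\tilde G$ of in-degree at most $q$. The parent sets of $U$ are unchanged. By uniqueness in Lemma 3.3, regression along a topological order of $\tilde G$ returns a drift supported on $\tilde G$.

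Consider the candidate that uses this permutation and begins $U$ in topological order. If $|U|>q+1$, each remaining vertex is dependent on the $q+1$ vertices already chosen from $U$. By Lemma 5.1, it is rejected while it has an unsorted parent. Once all its parents are sorted, it is accepted. So this candidate exhausts $U$ with at most as many edges as $G[S\cup U]$. By Lemma 5.2, the retained candidate is equivalent to $G[S\cup U]$.

By Lemma 5.3, class $U$ has $O_q(|U|^{q+1})$ candidates. Each takes at most $d$ steps of cost $O(d^3)$. The total is $O_q(d^{q+5})$.

All decisions are zero tests on finitely many rational functions of the covariance, each smooth on the positive definite cone. Their sampling errors are $O_P(n^{-1/2})$. With probability tending to one, the threshold $n^{-1/4}$ decides all of them correctly. ∎
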